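\documentclass[review]{elsarticle}

\usepackage{hyperref}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{mathtools}

\newtheorem{Remark}{Remark}
\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Example}{Example}
\newtheorem{Lemma}[Theorem]{Lemma}

\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Da}{\mathcal{D}_a}
\newcommand{\dd}{\mathrm{d}}

\journal{arXiv}

\begin{document}

\begin{frontmatter}

\title{Lyapunov Functions for Exponentially Stable Nonlinear Systems by Time Change and Vector Field Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Every linear vector field is the sum of a curl-free field and a divergence-free field that are pointwise orthogonal. We extend this result, up to a change of time, to every smooth system on $\R^n$, $n\ge2$, with an equilibrium whose Jacobian matrix is Hurwitz. After multiplication by a smooth positive function, the vector field has such a decomposition on a neighborhood of the equilibrium, and the potential is a smooth strict Lyapunov function with compact sublevel sets. There is a largest such neighborhood, it is contained in no compact subset of the attraction domain, and the potential on it is unique up to relabeling its level sets. This neighborhood is the whole attraction domain for planar systems whose attraction domain is bounded and has no equilibrium on its boundary. The same holds in every dimension for globally asymptotically stable systems that are suitably asymptotic at infinity to a stable linear field or a stable homogeneous gradient field. We also obtain a necessary and sufficient condition for the decomposition to exist near the equilibrium with no change of time. Examples show that the change of time cannot be omitted and that asymptotic stability cannot replace the Hurwitz assumption.
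\end{abstract}

\end{frontmatter}

\section{Introduction}\label{Sec1}

An asymptotically stable equilibrium has many \emph{Lyapunov functions} (LFs), and it is natural to ask for one that reflects the structure of the vector field. For a gradient system the potential is the obvious choice. More generally, suppose that a vector field can be written as
\begin{equation}\label{VFD}
f=-\nabla V+h,\qquad \left<h,\nabla V\right>=0,\qquad \Div h=0.
\end{equation}
Then the motion consists of steepest descent of $V$ and a volume preserving circulation within the level sets of $V$. Suda \cite{Suda1} calls \eqref{VFD} a \emph{strictly orthogonal Helmholtz--Hodge decomposition}. Without the last condition, it is the transverse decomposition of Freidlin--Wentzell theory \cite{FW}. With it, the Gibbs measures of $V$ are invariant for the randomly perturbed system at all noise levels \cite{LeeSeo}.

The main difficulty is existence, since \eqref{VFD} imposes two equations on one unknown function. For linear fields, Suda \cite{Suda2} reduced the problem to an algebraic Riccati equation and related it to the decomposition of Kwon, Ao and Thouless \cite{KAT}. Liu \cite[Theorem 8]{Liu} proved that every linear field admits \eqref{VFD}. For nonlinear fields, the existence results known to us concern special families. These include certain planar homogeneous quadratic fields \cite{Suda2}, fields whose scalar and vector potentials are all functions of one function \cite[Theorems 3 and 4]{Liu} (see also \cite{LeeSeo}), and the polynomial classes recently studied by Lee and Trutnau \cite{LT}. The last paper also gives fields that do not admit \eqref{VFD}. For general fields it uses a weighted decomposition, in which orthogonality is given up.

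A second issue is the \emph{domain of attraction} (DA). Zubov's equation \cite{Zubov} describes it exactly, but does not decompose the motion. Liu \cite[Theorem 2]{Liu} showed that a component of a sublevel set of the potential in \eqref{VFD} is the DA under certain hypotheses. Among them are that the decomposition exists and that $\nabla V$ vanishes on the whole boundary of that component.

In this paper, we use the fact that $f$ and $\rho f$ have the same orbits, the same LFs and the same DA when $\rho$ is a smooth positive function. We prove that \emph{every} smooth field $f$ on $\R^n$, $n\ge2$, with a Hurwitz linearization at an equilibrium has a multiple $\rho f$ of the form \eqref{VFD} around that equilibrium. The coordinates and the Euclidean metric are not changed. The potential is an LF, its level sets are uniquely determined by $f$, and they extend until they leave every compact subset of the DA (Theorem \ref{ThmMain}). The uniqueness yields a necessary and sufficient condition for $f$ itself to admit \eqref{VFD} near such an equilibrium (Theorem \ref{ThmCrit}). We then give two sets of conditions, one in the plane and one in any dimension, under which the level sets fill the DA (Theorems \ref{ThmPlane} and \ref{ThmGlobal}). Neither assumes that $f$ has a decomposition. Liu's linear theorem also covers matrices that are not Hurwitz. We do not extend that part of it, which cannot produce a strict LF.

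The proof rests on one observation. Once $\rho$ is free, the equations decouple into one equation for each level set, and in coordinates adapted to the flow this equation is a stationary viscous conservation law on a sphere. Several tools used after this reduction come from other problems. The ordering of stationary solutions by their means is known for periodic conservation laws from the work of Dalibard \cite{Dal} (see also \cite{DK}). Producing small leaves by rescaling and the implicit function theorem follows the pattern of Ye's foliation by spheres of constant mean curvature \cite{Ye}. In the plane, our level sets turn out to be closed orbits of rotated vector fields in the sense of Duff \cite{Duff}, and their continuation is closely related to his theory.

Section \ref{Sec2} presents the approach, the main theorem and its first consequences. Section \ref{Sec3} proves the main theorem. Section \ref{Sec4} treats the DA, and Section \ref{Sec5} concludes.

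\section{A time change based approach}\label{Sec2}

Throughout, $n\ge2$ and smooth means $C^\infty$. We study the system
\begin{equation}\label{NDS}
\dot x=f(x),
\end{equation}
where $f:\R^n\to\R^n$ is smooth and $f(0)=0$. We write $F=Df(0)$, and $\Da$ for the DA of the origin. Recall that $F$ is \emph{Hurwitz} if all its eigenvalues have negative real parts. This is equivalent to local exponential stability of the origin.

\begin{Definition}
A pair $(\rho,V)$ of smooth functions on an open set $U$ is \emph{admissible} if $\rho>0$ and $h=\rho f+\nabla V$ is orthogonal to $\nabla V$ and divergence-free, that is,
\begin{equation}\label{ADM}
|\nabla V|^2+\rho\left<f,\nabla V\right>=0,\qquad \Delta V+\Div(\rho f)=0.
\end{equation}
If $0\in U$, we also require $V(0)=0$. An admissible pair is a \emph{Lyapunov pair} if $0\in U$, $V$ is a proper map from $U$ to $[0,c)$ for some $0<c\le\infty$, and $V$ has no critical point other than $0$.
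\end{Definition}

For a Lyapunov pair, $V$ is positive definite and $\dot V=-|\nabla V|^2/\rho<0$ on $U\backslash\{0\}$ along the solutions of \eqref{NDS}. So $V$ is a strict LF of the original system, and $U$ is a forward invariant subset of $\Da$.

Let $\chi$ be smooth with $\chi(0)=0$ and $\chi'>0$. If $(\rho,V)$ is admissible, then so is $(\chi'(V)\rho,\chi(V))$, because $h$ is replaced by $\chi'(V)h$. We call the new pair a \emph{relabeling} of $(\rho,V)$. Our main result is the following.

\begin{Theorem}\label{ThmMain}
Suppose that $F$ is Hurwitz. Then there exist an open set $\Omega$ with $0\in\Omega\subseteq\Da$ and a Lyapunov pair $(\rho,V)$ on $\Omega$ with the following properties.
\begin{enumerate}[1)]
\item $\rho(0)=1$, the Hessian of $V$ at $0$ is positive definite, and $V:\Omega\to[0,\infty)$ is proper and onto. Its positive level sets are diffeomorphic to spheres.
\item $\Omega$ is not contained in any compact subset of $\Da$.
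\item Every admissible pair on a neighborhood of $0$ coincides near $0$ with a relabeling of $(\rho,V)$.
\item The domain of every Lyapunov pair is $\{x\in\Omega:V(x)<c\}$ for some $0<c\le\infty$, and the pair is a relabeling of $(\rho,V)$ there.
\end{enumerate}
\end{Theorem}

By 4), the set $\Omega$ and the level sets of $V$ depend only on $f$. The proof is given in Section \ref{Sec3}.

We shall use the following standard fact several times. Suppose that $V$ has a nondegenerate minimum $V(0)=0$ and that a smooth function $G$ is constant on the small level spheres of $V$. Then $G=\chi(V)$ near the origin, with $\chi$ \emph{smooth up to $0$}. Indeed, in Morse coordinates $V=|z|^2$, so $\chi(z_1^2)=G(z_1,0,\dots,0)$ is smooth and even in $z_1$. By Whitney's theorem \cite{Whitney}, a smooth even function is a smooth function of $z_1^2$.

\begin{Theorem}\label{ThmCrit}
Suppose that $F$ is Hurwitz, and let $(\rho,V)$ be the pair of Theorem \ref{ThmMain} or a relabeling of it. Then $f$ itself admits a smooth decomposition \eqref{VFD} near $0$ if and only if
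\begin{equation}\label{CRIT}
\dd\rho\wedge\dd V=0
\end{equation}
near $0$. In that case the two summands are unique near $0$. If \eqref{CRIT} holds on $\{V<c\}$, then the decomposition exists on that whole set.
\end{Theorem}

\begin{proof}
If $(1,\tilde V)$ is admissible near $0$, then 3) gives $\tilde V=\chi(V)$ and $\chi'(V)\rho=1$ near $0$. This implies \eqref{CRIT} and determines $\chi$. Conversely, let \eqref{CRIT} hold on $\{V<c\}$. The level sets are connected, so $\rho=\lambda(V)$ with $\lambda$ smooth and positive. The relabeling with $\chi'=1/\lambda$ is the admissible pair $(1,\chi(V))$.
\end{proof}

\begin{Example}\label{Exa1}
The system $\dot x_1=-x_1+x_2^2$, $\dot x_2=-x_2$ has $F=-I$ and $\Da=\R^2$. With
\begin{equation*}
\tilde\rho=e^{-2x_1},\qquad \tilde V=\frac14-\frac12e^{-2x_1}\Big(x_1+\frac12-x_2^2\Big),
\end{equation*}
we have $\tilde\rho f=-\nabla\tilde V$. This is a Lyapunov pair, with $c=1/4$, on $U=\{x_2^2<x_1+1/2\}$. Since $U$ is unbounded, 1) and 4) give $\Omega=U\ne\Da$. Moreover,
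\[
\dd\tilde\rho\wedge\dd\tilde V=-2x_2e^{-4x_1}\dd x_1\wedge\dd x_2,
\]
so $f$ admits \eqref{VFD} on no neighborhood of $0$. Thus the factor $\rho$ cannot be omitted from Theorem \ref{ThmMain}. In particular, the question in \cite[Remark 1]{Liu}, whether every planar field satisfies the sufficient condition given there, has a negative answer even locally.
\end{Example}

To explain why a suitable $\rho$ exists, we eliminate it. Wherever $\nabla V\ne0$, the first equation of \eqref{ADM} forces $\left<f,\nabla V\right><0$ and
\begin{equation}\label{RHO}
\rho=-\frac{|\nabla V|^2}{\left<f,\nabla V\right>}.
\end{equation}
The second equation then becomes a condition on each level set separately.

\begin{Definition}
Let $\Sigma$ be a smooth hypersurface with unit normal $\nu$. We call $\Sigma$ \emph{balanced} for $f$ if $f$ is transversal to $\Sigma$ and the tangent field
\begin{equation*}
Z=\nu-\frac{f}{\left<f,\nu\right>}
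\end{equation*}
satisfies $\Div_\Sigma Z=0$ in the induced metric.
\end{Definition}

This property is unchanged if $f$ is multiplied by a positive function. For $\varepsilon\ne0$, $\Sigma$ is balanced for $f(\varepsilon x)/\varepsilon$ if and only if $\varepsilon\Sigma$ is balanced for $f$.

\begin{Lemma}\label{LemBal}
Let $V$ be smooth with $\left<f,\nabla V\right><0$ on an open set. Define $\rho$ by \eqref{RHO} and let $h=\rho f+\nabla V$. On each level set $\Sigma$ of $V$, with $\nu=\nabla V/|\nabla V|$, we have
\begin{equation*}
h=|\nabla V|Z,\qquad \Div h=|\nabla V|\Div_\Sigma Z.
\end{equation*}
Hence $(\rho,V)$ is admissible if and only if all level sets of $V$ are balanced.
\end{Lemma}

\begin{proof}
The first identity follows from \eqref{RHO}. Differentiating $\left<h,\nabla V\right>=0$ in the direction $\nu$, and using $(D^2V)\nu=\nabla|\nabla V|$, we get $\left<D_\nu h,\nu\right>=-\left<Z,\nabla|\nabla V|\right>$. Therefore
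\begin{equation*}
\begin{split}
\Div h&=\Div_\Sigma h+\left<D_\nu h,\nu\right>\\
&=|\nabla V|\Div_\Sigma Z+\left<Z,\nabla|\nabla V|\right>-\left<Z,\nabla|\nabla V|\right>,
\end{split}
\end{equation*}
which is the second identity.
\end{proof}

For $n=2$, a connected transversal curve is balanced exactly when $Z$ is a constant multiple of its unit tangent, that is, when the curve makes a constant angle with $f$. So the closed balanced curves are the periodic orbits of the fields $R_\theta f$, $0<\theta<\pi$, where $R_\theta$ is the rotation by $\theta$. This shows that asymptotic stability alone is not enough in Theorem \ref{ThmMain}.

\begin{Example}\label{Exa2}
Write $z=x_1+ix_2=re^{i\vartheta}$ and consider the polynomial system
\begin{equation*}
\dot z=-(|z|^2+2ix_1x_2)^2z=-r^4(1+i\sin2\vartheta)^2z.
\end{equation*}
Here $\dot r=-r^5\cos^22\vartheta$ and $\dot\vartheta=-2r^4\sin2\vartheta$, so the origin is globally asymptotically stable by LaSalle's principle. The argument of $(1+i\sin2\vartheta)^2$ takes every value in $[-\pi/2,\pi/2]$. Hence, for each $\theta$, some open ray from the origin is an orbit of $R_\theta f$. A periodic orbit of $R_\theta f$ would surround the only equilibrium $0$ and would meet this ray, which is impossible. Thus there is no closed balanced curve, and no neighborhood of $0$ carries a Lyapunov pair.
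\end{Example}

\section{Existence for nonlinear systems}\label{Sec3}

We first show that closed balanced hypersurfaces occur in ordered families. We then construct such a family near the origin and continue it outward. Here and below, a \emph{closed} manifold is compact, connected and without boundary.

\subsection{The equation of a balanced hypersurface}

Let $M$ be a closed Riemannian manifold of dimension $n-1$, with volume element $\dd y$. Let $J$ be an open interval and $E$ a diffeomorphism from $M\times J$ onto an open subset of $\R^n$. In the coordinates $(y,t)\in M\times J$, let $m\,\dd y\,\dd t$ be the Euclidean volume element, and let $\gamma^{ij},\gamma^{it},\gamma^{tt}$ be the components of the inverse of the Euclidean metric. Put
\begin{equation*}
A^{ij}(y,t)=m\gamma^{ij},\qquad b^i(y,t)=m\gamma^{it}.
\end{equation*}
The tensor $A$ is symmetric and positive definite.

Suppose that $f$ is pointwise a negative multiple of $\partial_t+\xi$, where $\xi(y,t)$ is tangent to $M$. Let $u:M\to J$ be smooth, with $\dd u(\xi)<1$ on its graph. We apply Lemma \ref{LemBal} to $V=t-u(y)$ near the graph. The $M$-component $h'$ of $h$ is given by
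\begin{equation*}
-mh'=A\,\dd u-b+\frac{m|\dd t-\dd u|^2}{1-\dd u(\xi)}\,\xi,
\end{equation*}
where the norm is Euclidean. The $t$-component of $h$ is $\dd u(h')$, since $\dd V(h)=0$. Consequently
\[
m\Div h=\Div_M(mh')+\dd u\big(\partial_t(mh')\big),
\]
where $\Div_M$ is taken at fixed $t$. By the chain rule, the value of the right side at $t=u(y)$ is the divergence of the field $y\mapsto(mh')(y,u(y))$. So the graph of $u$ is balanced if and only if
\begin{equation}\label{GEN}
\Div_M\left[A\,\dd u-b+\frac{m|\dd t-\dd u|^2}{1-\dd u(\xi)}\,\xi\right]=0,
\end{equation}
where all coefficients in the bracket are evaluated at $(y,u(y))$.

We call $E$ a \emph{flow chart} for $f$ if $\xi=0$. In a flow chart every graph is transversal to $f$, and \eqref{GEN} becomes
\begin{equation}\label{CL}
Q(u)\coloneqq\Div_M\big[A(y,u)\,\dd u-b(y,u)\big]=0.
\end{equation}
The ellipticity constants of \eqref{CL} depend only on the range of $u$, not on $\dd u$. This is what makes global continuation possible.

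Fix $0<\alpha<1$. We write $\bar w$ for the mean of a function $w$ on $M$, and $C_0^{k,\alpha}$ for the functions in $C^{k,\alpha}(M)$ of mean zero. The next lemma is standard.

\begin{Lemma}\label{LemLin}
Let $Lw=\Div_M(a\,\dd w+wY)$, where $a$ is a smooth symmetric positive definite tensor and $Y$ is a smooth vector field on $M$. Then $\ker L$ is spanned by a strictly positive function. For each $k\ge0$, the map $w\mapsto(Lw,\bar w)$ is an isomorphism from $C^{k+2,\alpha}$ onto $C^{k,\alpha}_0\times\R$. For each $C^\alpha$ vector field $X$, the equation $Lw=\Div_MX$ has a unique weak solution of mean zero, and $\Vert w\Vert_{C^{1,\alpha}}\le C\Vert X\Vert_{C^\alpha}$.
\end{Lemma}

\begin{proof}
The operator $L$ has Fredholm index zero, being a compact perturbation of the invertible operator $w\mapsto\Div_M(a\,\dd w)-w$. Its adjoint is $L^*\psi=\Div_M(a\,\dd\psi)-\dd\psi(Y)$. By the strong maximum principle, $\ker L^*$ consists of the constants. So the range of $L$ consists of the functions of mean zero, and $\ker L$ is spanned by one smooth function $w$.

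If $w$ took both signs, there would be a smooth $\eta>0$ with $\int_M\eta w\,\dd y=0$. Then $L^*\psi=\eta$ would have a solution, which is impossible at a maximum point of $\psi$. So we may take $w\ge0$, and the strong maximum principle gives $w>0$. The isomorphism follows. The last assertion follows from the same Fredholm alternative in $H^1(M)$ and the $C^{1,\alpha}$ theory for equations in divergence form \cite[Section 8.11]{GT}.
\end{proof}

\begin{Lemma}\label{LemFam}
In a flow chart, the following hold.
\begin{enumerate}[1)]
\item Two smooth solutions of \eqref{CL} either coincide or differ at every point. In particular, solutions are determined and ordered by their means.
\item Suppose that $J=\R$ and that a solution exists. Then the means of the solutions form an open interval $(s_-,s_+)$. The solution $u_s$ of mean $s$ is smooth in $(y,s)$ and satisfies $\partial_su_s>0$. Moreover, $\max_Mu_s\to\infty$ as $s\uparrow s_+$.
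\end{enumerate}
\end{Lemma}

\begin{proof}
The difference $w=u_1-u_2$ of two solutions satisfies $Lw=0$ with $a=A(y,u_1)$ and
\begin{equation*}
Y=\int_0^1\big[\partial_tA(y,u_2+\lambda w)\,\dd u_2-\partial_tb(y,u_2+\lambda w)\big]\dd\lambda.
\end{equation*}
So 1) follows from Lemma \ref{LemLin}.

Let $\mathcal I$ be the set of means. The map $u\mapsto(Q(u),\bar u)$ is smooth from $C^{k+2,\alpha}$ to $C_0^{k,\alpha}\times\R$. Its derivative at a smooth solution is an isomorphism by Lemma \ref{LemLin}, and $C^{2,\alpha}$ solutions are smooth by elliptic regularity. The implicit function theorem shows that $\mathcal I$ is open. Together with 1), it also shows that $s\mapsto u_s$ is smooth into $C^{k+2,\alpha}$ for every $k$. The function $\partial_su_s$ lies in $\ker Q'(u_s)$ and has mean one, so it is positive.

Next, the solutions with values in a fixed compact interval form a compact subset of $C^\infty(M)$. Indeed, they solve uniformly elliptic linear equations in divergence form with uniformly bounded coefficients. The De Giorgi--Nash estimate \cite[Theorem 8.24]{GT} bounds them in $C^\beta$ for some $\beta>0$. The coefficients are then bounded in $C^\beta$, so \cite[Theorem 8.32]{GT} bounds the solutions in $C^{1,\beta}$. The Schauder estimates \cite[Chapter 6]{GT} now bound all derivatives. (When $M$ is a circle, these estimates apply after adding a dummy variable.)

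If $s_1<s_2$ lie in $\mathcal I$, the solutions with means in $[s_1,s_2]$ lie between $u_{s_1}$ and $u_{s_2}$. By compactness, $\mathcal I\cap[s_1,s_2]$ is closed. It is also relatively open, so $\mathcal I$ is an interval $(s_-,s_+)$. Finally, suppose that the increasing function $\max_Mu_s$ stays bounded as $s\uparrow s_+$. Then $s_+$ is finite, and compactness gives a solution of mean $s_+$, a contradiction.
\end{proof}

\subsection{Construction near the equilibrium}

We start from the linear case. The following lemma is known \cite{KAT,Suda2,Liu,LT}, and we include its short proof.

\begin{Lemma}\label{LemRic}
If $F$ is Hurwitz, there is exactly one symmetric matrix $S$ with
\begin{equation}\label{RIC}
SF+F^TS+2S^2=0,\qquad \tr S=-\tr F.
\end{equation}
This matrix is positive definite.
\end{Lemma}

\begin{proof}
For invertible $S$, the first equation says that $X=S^{-1}$ solves $FX+XF^T=-2I$. This Lyapunov equation has a unique solution, which is positive definite. Multiplying the first equation by $S^{-1}$ and taking traces gives the second.

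For any symmetric solution $S$ of \eqref{RIC}, the space $\ker S$ is invariant under $F$. Let $F_1$ and $F_2$ be the diagonal blocks of $F$ on $\ker S$ and its orthogonal complement. The trace argument, applied on the complement, gives $\tr S=-\tr F_2$. Hence $\tr F_1=0$, which forces $\ker S=\{0\}$ because $F$ is Hurwitz.
\end{proof}

Put $W_2=\frac12x^TSx$ and $h_0=(S+F)x$. Then \eqref{RIC} says that
\begin{equation}\label{LINID}
\left<Fx,Sx\right>=-|Sx|^2,\qquad\left<h_0,Sx\right>=0,\qquad\Div h_0=0.
\end{equation}

\begin{Lemma}\label{LemLoc}
If $F$ is Hurwitz, there is an admissible pair $(\mu,W)$ on a neighborhood of $0$ with $\mu(0)=1$ and $W=W_2+O(|x|^3)$.
\end{Lemma}

\begin{proof}
\emph{Step 1: the level sets.} The fields $f_\varepsilon(x)=f(\varepsilon x)/\varepsilon$, with $f_0(x)=Fx$, are smooth in $(\varepsilon,x)$. We allow both signs of $\varepsilon$. By \eqref{LINID} and Lemma \ref{LemBal}, the ellipsoid $M=\{x^TSx=1\}$ is balanced for $f_0$. Give $M$ its induced metric, and let $\phi^\varepsilon$ be the local flow of $f_\varepsilon$. For small $|\varepsilon|$, the map $E_\varepsilon(y,t)=\phi^\varepsilon_{-t}(y)$ is a flow chart for $f_\varepsilon$ on a fixed small interval of $t$.

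The corresponding equation \eqref{CL} depends smoothly on $\varepsilon$ and has the solution $u=0$ at $\varepsilon=0$. By Lemma \ref{LemLin} and the implicit function theorem, it has a solution $u^\varepsilon$ of mean zero for small $|\varepsilon|$. As in Lemma \ref{LemFam}, this solution is unique and is smooth in $(\varepsilon,y)$. Its graph $\Sigma^\varepsilon$ is $C^1$ close to $M$, so
\begin{equation*}
\Sigma^\varepsilon=\{R(\varepsilon,\omega)\omega:\omega\in\mathbb S^{n-1}\},\qquad R(0,\omega)=(\omega^TS\omega)^{-1/2},
\end{equation*}
with $R$ smooth and positive. Since $f_{-\varepsilon}(-x)=-f_\varepsilon(x)$, we have $E_{-\varepsilon}(-y,t)=-E_\varepsilon(y,t)$. Uniqueness gives $\Sigma^{-\varepsilon}=-\Sigma^\varepsilon$, that is, $R(-\varepsilon,-\omega)=R(\varepsilon,\omega)$.

For small $|r|$, solve $r=\varepsilon R(\varepsilon,\omega)$ for $\varepsilon=e(r,\omega)$. The function $e$ is smooth, $e(-r,-\omega)=-e(r,\omega)$, and $e=r(\omega^TS\omega)^{1/2}+O(r^2)$. Hence
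\begin{equation*}
W(r\omega)=\tfrac12e(r,\omega)^2
\end{equation*}
defines a function near $0$. Its positive level sets are the hypersurfaces $\varepsilon\Sigma^\varepsilon$, which are balanced for $f$.

The fields $\nabla W(r\omega)/r$ and $f(r\omega)/r$ are smooth in $(r,\omega)$, with values $S\omega$ and $F\omega$ at $r=0$. By \eqref{LINID}, $\left<f,\nabla W\right><0$ on a punctured neighborhood of $0$. Let $\mu=-|\nabla W|^2/\left<f,\nabla W\right>$. By Lemma \ref{LemBal}, $(\mu,W)$ is admissible on this punctured neighborhood. Also, $\mu(r\omega)$ extends smoothly in $(r,\omega)$ across $r=0$, with value $1$. It remains to prove that $W$ and $\mu$ are smooth at $0$ as functions of $x$.

\emph{Step 2: homogeneous expansions.} Let $\mathcal H_k$ be the space of smooth functions on $\R^n\backslash\{0\}$ with $v(\lambda x)=\lambda^kv(x)$ for all real $\lambda\ne0$. Let $\mathcal P_k\subset\mathcal H_k$ be the subspace of polynomials. Taylor's formula in $r$ gives expansions
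\begin{equation*}
W\sim\sum_{k\ge2}W_k,\qquad\mu\sim1+\sum_{k\ge1}\mu_k,\qquad W_k,\mu_k\in\mathcal H_k.
\end{equation*}
Homogeneity holds for negative $\lambda$ because both functions are invariant under $(r,\omega)\mapsto(-r,-\omega)$. The remainder after degree $N$ is $r^{N+1}$ times a smooth function of $(r,\omega)$, so its $x$-derivatives of order $j$ are $O(|x|^{N+1-j})$. The expansions may therefore be differentiated term by term. Moreover, if all their terms are polynomials, then $W$ and $\mu$ are of class $C^N$ near $0$ for every $N$.

For $k\ge1$, define a linear map $\mathcal L_k$ of $\mathcal H_{k+2}\times\mathcal H_k$ into itself by
\begin{equation*}
\mathcal L_k(v,\sigma)=\Big(\left<(2S+F)x,\nabla v\right>-\sigma|Sx|^2,\ \Delta v+\Div(\sigma Fx)\Big).
\end{equation*}
It preserves the finite dimensional subspace $\mathcal P=\mathcal P_{k+2}\times\mathcal P_k$. The terms of degrees $k+2$ and $k$, respectively, in the two equations \eqref{ADM} give
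\begin{equation}\label{REC}
\mathcal L_k(W_{k+2},\mu_k)=(p_k,q_k).
\end{equation}
Here $p_k$ and $q_k$ are formed by sums, products and derivatives from the Taylor terms of $f$, the $W_j$ with $j<k+2$, and the $\mu_j$ with $j<k$. By induction on $k$, it suffices to prove that
\begin{equation}\label{CLAIM}
\mathcal L_k(v,\sigma)\in\mathcal P\quad\Longrightarrow\quad(v,\sigma)\in\mathcal P.
\end{equation}

\emph{Step 3: proof of \eqref{CLAIM}.} Write $\mathcal L_k(v,\sigma)=(p,q)$ and $\eta=\nabla v+\sigma Fx$. By \eqref{LINID}, we have $p=\left<\eta,Sx\right>+\left<h_0,\nabla v\right>$, $q=\Div\eta$ and $\Div(e^{-W_2}h_0)=0$. Therefore
\begin{equation}\label{FLUX}
\Div\big(e^{-W_2}(\eta-vh_0)\big)=(q-p)e^{-W_2}.
\end{equation}
The field on the left is $O(|x|^2)$ at $0$ and decays rapidly at infinity. So no boundary terms arise in the integrations below.

Suppose first that $p=q=0$. Multiply \eqref{FLUX} by $v$ and integrate over $\R^n$. The term containing $h_0$ is the integral of $\frac12\Div(v^2e^{-W_2}h_0)$ and vanishes. Using $p=0$ to eliminate $\left<Fx,\nabla v\right>$, we obtain
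\begin{equation*}
0=\int\left<\nabla v,\eta\right>e^{-W_2}\dd x=\int|\nabla v-\sigma Sx|^2e^{-W_2}\dd x.
\end{equation*}
Thus $\nabla v=\sigma Sx$, and $v$ is constant on the connected ellipsoid $M$. If $k$ is odd, then $v$ is odd, so $v=0$ and $\sigma=0$. If $k=2j$, then $(v,\sigma)$ is a multiple of $(W_2^{j+1},(j+1)W_2^j)$, and this pair does lie in the kernel. Hence $\ker\mathcal L_k\subset\mathcal P$, and its dimension is $0$ for odd $k$ and $1$ for even $k$.

For odd $k$ it follows that $\mathcal L_k\mathcal P=\mathcal P$. For even $k$, the subspace $\mathcal L_k\mathcal P$ has codimension one in $\mathcal P$. By \eqref{FLUX}, the functional
\begin{equation*}
\ell(p,q)=\int(q-p)e^{-W_2}\dd x
\end{equation*}
vanishes on the whole range of $\mathcal L_k$. It does not vanish at $(0,|x|^k)\in\mathcal P$. So $\mathcal L_k\mathcal P=\mathcal P\cap\ker\ell$. In both cases, every polynomial pair in the range of $\mathcal L_k$ has a polynomial preimage. Since $\ker\mathcal L_k\subset\mathcal P$, all its preimages are polynomial. This proves \eqref{CLAIM}.
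\end{proof}

\begin{Remark}
Equation \eqref{REC} computes the Taylor series of the pair by linear algebra, one degree at a time. The free constant in degree $k=2j$ corresponds to the relabeling $W\mapsto W+\lambda W^{j+1}$.
\end{Remark}

\subsection{Continuation and uniqueness}\label{SubGlobal}

Let $F$ be Hurwitz, and let $\varphi$ be the flow of the complete field $\hat f=f/(1+|f|^2)$. Choose $c_0>0$ so small that $\left<f,Sx\right><0$ whenever $0<x^TSx\le c_0$, and now let $M=\{x^TSx=c_0\}$. Every orbit in $\Da\backslash\{0\}$ crosses $M$ exactly once, and does so transversally. Hence
\begin{equation}\label{CHART}
E:M\times\R\to\Da\backslash\{0\},\qquad E(y,t)=\varphi_{-t}(y),
\end{equation}
is a flow chart. The sets $K_T=\{0\}\cup E(M\times(-\infty,T])$ are compact. They form a neighborhood basis of $0$, and every compact subset of $\Da$ lies in one of them.

Let $\Sigma\subset\Da\backslash\{0\}$ be a closed balanced hypersurface. By transversality and compactness, its projection to $M$ is a finite covering. The points with the smallest $t$ in their fibers form an open and closed subset of $\Sigma$, so the covering has one sheet. We conclude that
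\begin{quote}
$(\ast)$ every closed balanced hypersurface in $\Da\backslash\{0\}$ is the graph $\Sigma_s$ of one of the solutions $u_s$ of Lemma \ref{LemFam} in the chart \eqref{CHART}.
\end{quote}

\begin{proof}[Proof of Theorem \ref{ThmMain}]
The small level spheres of the function $W$ of Lemma \ref{LemLoc} are balanced, fill a punctured neighborhood of $0$, and shrink to $0$. By $(\ast)$, the family $u_s$ is nonempty, $s_-=-\infty$, and $\max_Mu_s\to-\infty$ as $s\to-\infty$. Define the open set
\begin{equation}\label{OMEGA}
\Omega=\{0\}\cup\bigcup_{s<s_+}\Sigma_s=\{0\}\cup\Big\{E(y,t):t<\sup_{s<s_+}u_s(y)\Big\}.
\end{equation}
Since $\partial_su_s>0$, the map $(y,s)\mapsto E(y,u_s(y))$ is a diffeomorphism onto $\Omega\backslash\{0\}$. So the function $\tau$ that equals $s$ on $\Sigma_s$ is smooth. It satisfies $\partial_t\tau>0$, that is, $\left<f,\nabla\tau\right><0$.

Near $0$ we have $W=\kappa(\tau)$, where $\kappa(s)=W(E(y_0,u_s(y_0)))$ for any fixed $y_0\in M$. For $s$ near $-\infty$, this function is smooth, has positive derivative, and tends to $0$. Extend it from a half-line to an increasing diffeomorphism $\kappa:(-\infty,s_+)\to(0,\infty)$. Put $V=\kappa(\tau)$ and $V(0)=0$. Define $\rho$ by \eqref{RHO}, with $\rho(0)=1$.

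The pair $(\rho,V)$ is admissible on $\Omega\backslash\{0\}$ by Lemma \ref{LemBal}, and it equals $(\mu,W)$ near $0$. The sublevel sets of $V$ are the compact sets $\{0\}\cup\{E(y,t):t\le u_s(y)\}$. Hence $(\rho,V)$ is a Lyapunov pair and satisfies 1). Since $\max_Mu_s\to\infty$ as $s\uparrow s_+$, no $K_T$ contains $\Omega$. This proves 2).

For 3), let $(\tilde\rho,\tilde V)$ be admissible near $0$. Dividing both functions by a constant, we may assume $\tilde\rho(0)=1$. The first equation of \eqref{ADM} gives $\nabla\tilde V(0)=0$. The lowest order terms of \eqref{ADM} then show that $D^2\tilde V(0)$ solves \eqref{RIC}, so it equals $S$. The small level sets of $\tilde V$ near $0$ are therefore spheres. They are balanced by Lemma \ref{LemBal}, so by $(\ast)$ they are level sets of $V$. Hence $\tilde V=\chi(V)$ near $0$, with $\chi$ smooth up to $0$. Comparing Hessians gives $\chi'(0)=1$, and \eqref{RHO} gives $\tilde\rho=\chi'(V)\rho$.

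For 4), let $(\tilde\rho,\tilde V)$ be a Lyapunov pair on $U$. Then $U\subseteq\Da$, and each component of a positive level set of $\tilde V$ is a closed balanced hypersurface. By $(\ast)$, $U$ is a union of level sets of $V$, and $\tilde V$ is constant on each of them. Since $U$ is open and forward invariant, $U=\{V<c\}$ for some $0<c\le\infty$. So $\tilde V=\chi(V)$, where $\chi$ is smooth on $(0,c)$ with nonzero derivative. By 3), $\chi$ is smooth up to $0$ and $\chi'(0)>0$. Again \eqref{RHO} gives $\tilde\rho=\chi'(V)\rho$.
\end{proof}

\section{The exact domain of attraction}\label{Sec4}

By \eqref{OMEGA}, we have $\Omega=\Da$ whenever $\min_Mu_s\to\infty$ as $s\uparrow s_+$. In that case the decomposition holds on the whole DA, and the sublevel sets of $V$ exhaust it. Example \ref{Exa1} shows that this needs an additional hypothesis.

\subsection{Planar systems}

\begin{Theorem}\label{ThmPlane}
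Let $n=2$ and let $F$ be Hurwitz. If $\Da$ is bounded and $f$ has no zero on $\partial\Da$, then $\Omega=\Da$.
\end{Theorem}

\begin{proof}
Each $\Sigma_s$ is a periodic orbit of $R_{\theta_s}\hat f$ for some $\theta_s\in(0,\pi)$. Suppose that $\Omega\ne\Da$. Then $\min_Mu_s$ stays in a compact interval $J_0$ as $s\uparrow s_+$. At a minimum point of $u_s$, the curve $\Sigma_s$ is tangent to one of the curves $E(M\times\{t\})$, $t\in J_0$. These curves are uniformly transversal to $f$. Hence $\theta_s\in[\delta,\pi-\delta]$ for some $\delta>0$ and all $s$ near $s_+$.

Since $\max_Mu_s\to\infty$ and $\Da$ is bounded, there are $s_k\uparrow s_+$ and $p_k\in\Sigma_{s_k}$ with $p_k\to p\in\partial\Da$. We may assume that $\theta_{s_k}\to\theta_*\in(0,\pi)$. Let $\psi^\theta$ be the flow of $R_\theta\hat f$, and put
\begin{equation*}
G(t_1,t_2;x,\theta)=\varphi_{t_2}\big(\psi^\theta_{t_1}(x)\big).
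\end{equation*}
At $(0,0;p,\theta_*)$, the value of $G$ is $p$. Its derivatives there in $t_1$ and $t_2$ are $R_{\theta_*}\hat f(p)$ and $\hat f(p)$, which are linearly independent. By the implicit function theorem, the equation $G(t_1,t_2;p_k,\theta_{s_k})=p$ has a solution for large $k$. Thus $p$ lies on the orbit of a point of $\Sigma_{s_k}$, so $p\in\Da$. This is impossible, because $\Da$ is open and $p\in\partial\Da$.
\end{proof}

\begin{Example}
The reversed van der Pol system $\dot x_1=-x_2$, $\dot x_2=x_1+(x_1^2-1)x_2$ has a Hurwitz linearization, and its DA is the interior of its limit cycle \cite[Section 8.2]{Khalil}. By Theorem \ref{ThmPlane}, a positive multiple of this field admits \eqref{VFD} on the entire DA. The potential is a smooth strict LF that tends to infinity at the cycle.
\end{Example}

\subsection{Systems in any dimension}

By $(\ast)$, it is enough to find closed balanced hypersurfaces far out in the DA. No estimate on $f$ is needed in the region between them and the origin.

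\begin{Theorem}\label{ThmGlobal}
Let $F$ be Hurwitz and $\Da=\R^n$. Suppose that
\begin{equation*}
f(x)=f_\infty(x)+o(|x|^d),\qquad Df(x)=O(|x|^{d-1})\qquad\text{as }|x|\to\infty,
\end{equation*}
where one of the following holds.
\begin{enumerate}[1)]
\item $d=1$ and $f_\infty(x)=F_\infty x$ for a Hurwitz matrix $F_\infty$.
\item $f_\infty=-\nabla P$ for a positive definite homogeneous polynomial $P$ of degree $d+1$.
\end{enumerate}
Then $\Omega=\R^n$.
\end{Theorem}

\begin{proof}
The field $f_\infty$ has a closed balanced hypersurface $M_\infty$ not containing $0$. In case 1) it is the ellipsoid given by Lemma \ref{LemRic}. In case 2) it is $\{P=1\}$, on which $Z=0$. Take a flow chart for $f_\infty$ in which $M_\infty=\{t=0\}$, and restrict it to a compact collar $|t|\le\delta_0$.

On this collar, the fields $R^{-d}f(Rx)$ converge uniformly to $f_\infty$ as $R\to\infty$, and their first derivatives stay bounded. By interpolation they converge in $C^\alpha$. For large $R$ they are therefore negative multiples of $\partial_t+\xi_R$, where $\xi_R$ is smooth and $\Vert\xi_R\Vert_{C^\alpha}\to0$.

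Since $M_\infty$ is balanced for $f_\infty$, the field $b(y,0)$ is divergence-free on $M_\infty$. Equation \eqref{GEN} with $\xi=\xi_R$ can thus be written as
\begin{equation}\label{FIX}
Lu=-\Div_{M_\infty}\big(N(u)+N_R(u)\big).
\end{equation}
Here $N_R(u)$ is the last term in the bracket of \eqref{GEN}, and
\begin{equation*}
\begin{split}
Lu&=\Div_{M_\infty}\big(A(y,0)\,\dd u-u\,\partial_tb(y,0)\big),\\
N(u)&=\big(A(y,u)-A(y,0)\big)\dd u-\big(b(y,u)-b(y,0)-u\,\partial_tb(y,0)\big).
\end{split}
\end{equation*}
Let $\mathcal B$ be the closed ball of radius $\delta\le\min\{1,\delta_0\}$ about $0$ in $C^{1,\alpha}(M_\infty)$. For $u\in\mathcal B$ and large $R$,
\begin{equation*}
\Vert N(u)\Vert_{C^\alpha}\le C\delta^2,\qquad\Vert N_R(u)\Vert_{C^\alpha}\le C\Vert\xi_R\Vert_{C^\alpha},
\end{equation*}
with $C$ independent of $\delta$ and $R$.

Let $\mathcal Tu$ be the weak solution $w$ of mean zero of $Lw=-\Div_{M_\infty}(N(u)+N_R(u))$. By Lemma \ref{LemLin}, $\mathcal T$ maps $\mathcal B$ into itself if we first fix $\delta$ small and then take $R$ large. The set $\mathcal B$ is convex and is compact in $C^1$. If $u_j\to u$ in $C^1$ within $\mathcal B$, then $N(u_j)+N_R(u_j)$ converges uniformly to $N(u)+N_R(u)$. By uniqueness, every $C^1$ limit point of $\mathcal Tu_j$ equals $\mathcal Tu$. So $\mathcal T$ is continuous in the $C^1$ topology, and Schauder's fixed point theorem gives a weak solution $u\in\mathcal B$ of \eqref{FIX}.

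The bracket in \eqref{GEN} is a smooth function of $(y,u,\dd u)$. For large $R$ and $|u|,|\dd u|\le\delta$, its derivative with respect to $\dd u$ is close to $A$, so the equation is uniformly elliptic. Difference quotients and the Schauder estimates then show that the $C^{1,\alpha}$ solution $u$ is smooth.

Dilating the graph of $u$ by $R$, we obtain a closed balanced hypersurface for $f$ whose distance from $0$ tends to infinity with $R$. By $(\ast)$ it is some $\Sigma_s$. For any given $T$, it avoids $K_T$ when $R$ is large, and then $\min_Mu_s>T$. Hence $\Omega=\R^n$.
\end{proof}

For instance, case 1) covers every globally asymptotically stable system $\dot x=F_\infty x+k(x)$ in which $k$ is smooth, bounded and Lipschitz, $k(0)=0$, and both $F_\infty$ and $F_\infty+Dk(0)$ are Hurwitz. The nonlinearity $k$ need not be small.

\section{Conclusions}\label{Sec5}

For a smooth system with a Hurwitz linearization, a change of time removes every obstruction to an orthogonal decomposition into curl-free and divergence-free parts around the equilibrium. The level sets of the resulting Lyapunov function are uniquely determined, and they continue beyond every compact subset of the attraction domain. The change of time can be dispensed with near the equilibrium exactly when its factor is constant on the nearby level sets. The level sets fill the attraction domain under the hypotheses of Theorem \ref{ThmPlane} or Theorem \ref{ThmGlobal}, though not in general. We leave open whether Theorem \ref{ThmPlane} has a counterpart for bounded attraction domains in dimensions $n\ge3$.

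\end{document}
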